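# Horizon-Uniform Contraction of SBDP Implies Closed-Loop Stability for Every Communication Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability proofs for distributed model predictive control (DMPC) based on sensitivity-based distributed programming (SBDP) combine an optimizer contraction constant $C<1$ with nominal stability, bounded delays and sufficiently many iterations. This paper asks what the contraction implies on its own. If it is uniform in the horizon and trajectories carry time stamps, the other three requirements can be dropped. The condition $C+L_f\Delta t<1$, with plant Lipschitz constant $L_f$ and sampling bound $\Delta t$, then gives exponential stability for every pattern of iterations, delays and losses, including the loss of all messages. The threshold is sharp, and the result fails if the warm start is not shifted. Consequently, SBDP can be uniformly contractive only on plants that need no communication for stabilization.

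## 1. Introduction

Cooperative DMPC approximates a centralized controller by finitely many iterations of a distributed optimizer. For SBDP, Pierer von Esch et al. (2024, 2026) show that the iteration contracts in a supremum norm on short horizons. They deduce stability if the centralized MPC is stabilizing and the iteration count exceeds a threshold, which in the asynchronous case grows with the delay bound. Related guarantees for other optimizers are given by Belgioioso et al. (2022) and Stomberg et al. (2025).

Guarantees for an arbitrary number of iterations need other ingredients. Venkat et al. (2005) and Stewart et al. (2010) use plant-wide models and coordinated descent steps. Chen et al. (2025) require either fast sampling with a complete iteration per sample, or an open-loop contractive plant with a separate small-gain condition. Non-iterative schemes add consistency or small-gain constraints and exchange predictions at every step (Dunbar, 2007; Noroozi and Sharifi, 2026). Sufficiently weak coupling is also known to permit decentralized control (Šiljak, 1991). These results do not say whether the contraction of the optimizer is itself a stability certificate.

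This paper shows that it is, provided the constant is uniform in the horizon. The proof has two parts. First, the trajectories exchanged in SBDP form the gradient of a local value function. The classical symmetry of second derivatives therefore turns the supremum-norm contraction into an $L^1$ contraction with the same constant. Second, a revised state prediction that never arrives by message is eventually delivered by the physical coupling, and no revision is delivered twice. This accounting is inspired by the residual diffusion view of asynchronous linear solvers (Hong et al., 2013), with the plant acting as an additional channel.

Section 2 states the problem, and Section 3 describes and analyzes the scheme. Section 4 proves stability, first for constrained nonlinear agents with linear couplings and then locally for general couplings and terminal costs. Section 5 treats the benchmark of Pierer von Esch et al. (2026) and the sharpness of the results. Section 6 concludes.

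*Notation:* The pairs $p_i=(x_i,\lambda_i)$ of state and adjoint are measured in an arbitrary norm $|\cdot|$, which may depend on the agent but not on time or horizon. Its dual is $|\cdot|_*$. States are measured by $|\xi|_\circ=\max\{\xi^\top\lambda: |(0,\lambda)|\le1\}$, so that $|w|_\circ\le|(\eta,w)|_*$. If $|\cdot|$ is Euclidean, all three norms are. We write $\|x\|_1=\sum_i|x_i|_\circ$ and $\|p\|_{b,\infty}=\max_j\sup_\tau|p_j(\tau)|$.

## 2. Problem statement

Consider agents on a finite undirected graph, with neighborhoods $\mathcal N_i$ and $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. The plant is $\dot x_i=f_i+d_i$ with a measurable disturbance $d_i$. Dynamics and stage costs are neighbor-affine,

$$f_i=f_{ii}(x_i,u_i)+\sum_{j\in\mathcal N_i}f_{ij}(x_i,x_j),\qquad l_i=l_{ii}(x_i,u_i)+\sum_{j\in\mathcal N_i}l_{ij}(x_i,x_j).$$

All terms are $C^2$ and vanish at the origin, where the cost gradients vanish as well. The inputs lie in closed convex sets $\mathbb U_i\ni0$.

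Given a state $\xi$ and stored trajectories $\hat p=(\hat x_j,\hat\lambda_j)_{j\in\bar{\mathcal N}_i}$, an SBDP update solves the optimal control problem (OCP)

$$\begin{aligned}\min_{u(\tau)\in\mathbb U_i}\ &L_i(x(T))+\int_0^T\Big(l_i(x,u,[\hat x_j]_{j\in\mathcal N_i})+\sum_{j\in\mathcal N_i}g_{ji}^\top x\Big)d\tau\\ \text{s.t. }\ &\dot x=f_i(x,u,[\hat x_j]_{j\in\mathcal N_i}),\quad x(0)=\xi,\end{aligned}\tag{1}$$

where $g_{ji}=\nabla_{x_i}l_{ji}(\hat x_j,\hat x_i)+\nabla_{x_i}f_{ji}(\hat x_j,\hat x_i)^\top\hat\lambda_j$. Its state and adjoint are denoted by $\Phi_i^T(\hat p;\xi)$. Convergence of asynchronous SBDP is derived from the estimate

$$\sup_\tau\big|\Phi_i^T(\hat p;\xi)(\tau)-\Phi_i^T(\hat p';\xi)(\tau)\big|\le C\,\|\hat p-\hat p'\|_{b,\infty},\qquad C<1,\tag{2}$$

with $\hat p'$ the centralized solution (Pierer von Esch et al., 2026, proof of Thm. 1). This estimate concerns a frozen initial state and involves no feedback. The question is what it implies for the closed loop.

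## 3. Asynchronous sensitivity-based DMPC with time stamps

### 3.1 SBDP updates and control law

The solutions of (1) are called *plans* and are regarded as functions of absolute time. The initial plans are $p_j^0=0$, with time stamp $t_j^0=0$. At its $q$-th update time $t_i^q$, agent $i$ performs three steps.

1. For each $j\in\bar{\mathcal N}_i$, select the available plan with the highest index $\nu_{ij}(q)$ and continue it by zero beyond the end of its horizon.
2. Solve (1) on $[t_i^q,t_i^q+T]$ with $\xi=x_i(t_i^q)$ to obtain $u_i^q$ and $p_i^q=(x_i^q,\lambda_i^q)$.
3. Broadcast $p_i^q$ with its index and time stamp, and apply $u_i^q$ until the next update.

This is asynchronous SBDP with the shifted warm start, which Pierer von Esch et al. (2026) mention as an option. As in their analysis, computation time is neglected.

### 3.2 Description of the asynchronous process

An *execution* is a chronologically ordered sequence of updates, finitely many in each bounded time interval, such that

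$$t_i^1=0,\qquad 0\le t_i^{q+1}-t_i^q\le\Delta t\le T.$$

Several iterations at one sampling instant correspond to equal update times. Messages may be delayed, reordered or lost without restriction. Only two facts are used: a plan is computed before it is read, and $\nu_{ij}(q)$ is nondecreasing in $q$.

At an absolute time $s\ge t_i^q$, the stored value is $p_j^{\nu_{ij}(q,s)}(s)$, where

$$\nu_{ij}(q,s)=\begin{cases}\nu_{ij}(q),& t_j^{\nu_{ij}(q)}\ge s-T,\\ 0,&\text{otherwise.}\end{cases}\tag{3}$$

For fixed $s$, this index is again nondecreasing in $q$. A finite horizon thus acts as one more form of message loss.

### 3.3 Algorithmic analysis

We begin with linear couplings. The local dynamics may be nonlinear and the input constraints may be active.

**Assumption 1.** For $j\in\mathcal N_i$, $f_{ij}=A_{ij}x_j$ and $l_{ij}$ is a quadratic form.

The stored trajectories then enter (1) only through

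$$r=\begin{pmatrix}\eta\\ w\end{pmatrix}=\sum_{j\in\bar{\mathcal N}_i}E_{ij}\hat p_j,\qquad E_{ij}=\begin{pmatrix}Q_{ij}&A_{ji}^\top\\ A_{ij}&0\end{pmatrix}=E_{ji}^\top.\tag{4}$$

Here $Q_{ij}=\nabla^2_{x_ix_j}(l_{ij}+l_{ji})$ for $j\ne i$, $Q_{ii}=\sum_{j\in\mathcal N_i}\nabla^2_{x_ix_i}l_{ji}$, and $A_{ii}=0$. With $\ell_i(x,u)=l_i(x,u,0)$, define

$$\phi_i(\xi,r)=\min\int_0^\infty\big(\ell_i(x,u)+\eta^\top x\big)d\tau\quad\text{s.t. }\dot x=f_{ii}(x,u)+w,\ \ x(0)=\xi,\tag{5}$$

where the minimum is over square-integrable trajectories with $u(\tau)\in\mathbb U_i$.

Fix $\rho\in(0,\infty]$. The data $(\xi,\hat p)$ are *admissible* if $|\xi|_\circ<\rho$ and $\hat p$ is measurable with compact support and $\|\hat p\|_{b,\infty}<\rho$. Differences between two sets of data, and between their solutions, are marked by $\delta$.

**Assumption 2.** For admissible data, (5) has a unique minimizer and a unique adjoint that satisfies the first-order conditions and tends to zero. Both vanish for zero data. There are $K\ge1$ and $\kappa>0$ such that $|\delta p(\tau)|$, $|\delta x(\tau)|_\circ$ and $\|\delta u(\tau)\|$ are each at most

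$$K\Big(e^{-\kappa\tau}|\delta\xi|_\circ+\int_0^\infty e^{-\kappa|\tau-s|}|\delta r(s)|_*\,ds\Big).\tag{6}$$

This is exponential decay of sensitivity for a single agent (cf. Grüne et al., 2020) and requires no smallness of $K$.

It holds with $\rho=\infty$ for an unconstrained, stabilizable linear agent with positive definite quadratic $\ell_i$. To see this, let $P_i$ be the stabilizing Riccati solution and $F_i$ the associated Hurwitz closed-loop matrix. With input matrix $B_i$, set $G_i=B_i(\nabla_{uu}^2\ell_i)^{-1}B_i^\top$ and $v=\lambda-P_ix$. The optimality conditions become

$$\dot x=F_ix-G_iv+w,\qquad-\dot v=F_i^\top v+P_iw+\eta,\qquad v(\infty)=0,\tag{7}$$

and variation of constants gives (6).

**Assumption 3.** The terminal cost is the local cost-to-go $L_i=\phi_i(\cdot,0)$. Estimate (2) holds for admissible data with one constant $C<1$ for all horizons.

By dynamic programming, the solution of (1) is then the restriction of the solution of (5) with $r=0$ after $T$. Hence (2) also holds for (5).

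The first lemma is the usual envelope formula.

**Lemma 1.** *Under Assumptions 1 and 2, $\phi_i$ is continuously differentiable along segments of admissible data. Its derivative in the direction $(\delta\xi,\delta r)$ is $\lambda(0)^\top\delta\xi+\int_0^\infty p^\top\delta r\,d\tau$.*

*Proof.* Let $H(x,u)=\ell_i(x,u)+\eta^\top x+\lambda^\top f_{ii}(x,u)$ be the Hamiltonian of one solution, and mark a second solution by primes. Inserting the dynamics and integrating by parts gives

$$\phi_i'-\phi_i=\lambda(0)^\top\delta\xi+\int_0^\infty\!\big(p^\top\delta r+\delta\eta^\top\delta x\big)d\tau+\int_0^\infty\!\big(H(x',u')-H(x,u)-\nabla_xH^\top\delta x\big)d\tau.$$

Optimality gives $\nabla_uH^\top\delta u\ge0$, and by (6) all trajectories along the segment are uniformly bounded. For a step of length $\epsilon$, (6) therefore bounds the last integral below by $-O(\epsilon^2)$, and the term $\delta\eta^\top\delta x$ contributes $O(\epsilon^2)$. Exchanging the two solutions gives the opposite inequality. Continuity of the derivative follows from (6). ∎

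The next lemma converts (2) into a bound on the total effect of one plan revision on all neighbors. Let $\bar E=\max_i\sum_j\|E_{ij}\|$, with operator norms from $|\cdot|$ to $|\cdot|_*$, and set

$$C_\beta=C+\frac{2K\bar E\beta}{\kappa(\kappa-\beta)},\qquad0\le\beta<\kappa.$$

**Lemma 2 (Reciprocity).** *Let Assumptions 1–3 hold and consider two sets of admissible data for (5).*

*(i) If $\delta\xi=0$ and $|\delta\hat p_j(s)|\le\epsilon e^{\beta|s-\tau|}$ for all $j$ and $s$, then $|\delta p(\tau)|\le C_\beta\epsilon$.*

*(ii) In general,*

$$\sum_{j\in\bar{\mathcal N}_i}\int_0^\infty e^{\beta s}|E_{ji}\delta p(s)|_*\,ds\le C_\beta\Big(|\delta\xi|_\circ+\int_0^\infty e^{\beta s}|\delta r(s)|_*\,ds\Big).\tag{8}$$

*Proof.* (i) Pass through the intermediate data $\hat p_j(s)+e^{-\beta|s-\tau|}\delta\hat p_j(s)$, which are admissible by convexity. By (2), the first step changes $p(\tau)$ by at most $C\epsilon$. By (6), the second changes it by at most

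$$2K\bar E\epsilon\int_0^\infty e^{-\kappa s}(e^{\beta s}-1)\,ds=(C_\beta-C)\epsilon.$$

(ii) Take compactly supported measurable test functions with $|\pi_j(s)|\le e^{\beta s}$. For $\theta\in[0,1]$ and small $\epsilon\ge0$, put

$$\varphi(\theta,\epsilon)=\phi_i\Big(\xi+\theta\delta\xi,\ r+\theta\delta r+\epsilon\sum_jE_{ij}\pi_j\Big).$$

Since $e^{\beta s}\le e^{\beta\tau}e^{\beta|s-\tau|}$, part (i) shows that the $\epsilon$-term changes $p(\tau)$ by at most $\epsilon C_\beta e^{\beta\tau}$. At $\tau=0$, this change has zero state component. Lemma 1 and the definition of $|\cdot|_\circ$ thus give

$$\partial_\theta\varphi(\theta,\epsilon)-\partial_\theta\varphi(\theta,0)\le\epsilon N,$$

where $N$ is the right-hand side of (8). Integrate over $\theta$, divide by $\epsilon$ and let $\epsilon\downarrow0$. By Lemma 1 and (4),

$$N\ge\partial_\epsilon\varphi(1,0)-\partial_\epsilon\varphi(0,0)=\sum_j\int_0^\infty\pi_j^\top E_{ji}\delta p\,ds.$$

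The supremum over the test functions gives (8). ∎

Although (2) keeps the initial state fixed, (8) controls changes of the initial state with the same constant. This connects the optimizer to the feedback loop.

## 4. Stability analysis

Let $L_f$ be a Lipschitz constant of the stacked dynamics $f(\cdot,u)$ in $\|\cdot\|_1$ on $\{x:|x_i|_\circ<\rho\ \forall i\}$, uniform in the input. Extend each plan $p_i^q$ to $[t_i^q,\infty)$ by (5). Let $r_i^q$ be the signal (4) used to compute it, with $r_i^0=0$.

Fix a time $t$ and an initial segment of the execution that contains all updates before $t$ and none after $t$. Sums over $q$ refer to this segment. The superscript $a$ marks the latest plan at the time in question, and $m_i=x_i-x_i^a$ is the mismatch between plant and plan. Write $\|g\|_S=\int_Se^{\beta s}|g(s)|_*\,ds$, with $|\cdot|_\circ$ in place of $|\cdot|_*$ for state vectors. Define

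$$\begin{aligned}
W_{ij}&=\sum_q\|E_{ij}(p_j^q-p_j^{q-1})\|_{[t_j^q,\infty)}&&\text{(revisions issued by }j\text{ for }i),\\
R_i&=\sum_q\|r_i^q-r_i^{q-1}\|_{[t_i^q,\infty)}&&\text{(revisions received in time)},\\
D_i&=\Big\|\sum_jE_{ij}p_j^a-r_i^a\Big\|_{[0,t]}&&\text{(revisions missed)},\\
Y_i&=\sum_qe^{\beta t_i^q}|x_i(t_i^q)-x_i^{q-1}(t_i^q)|_\circ&&\text{(measured corrections)}.
\end{aligned}$$

Further, let $J_i=\|\dot m_i\|_{[0,t]}$, with the derivative taken between updates, and $I=\sum_i\|d_i\|_{[0,t]}$. The integrals over unbounded intervals are finite by (6).

**Lemma 3.** *Let Assumptions 1–3 hold. Suppose that all data in the segment are admissible and that $|x_i|_\circ,|x_i^a|_\circ<\rho$ up to time $t$, including one-sided limits. Then*

$$R_i+D_i\le\sum_jW_{ij},\qquad\sum_jW_{ji}\le C_\beta(R_i+Y_i),\tag{9}$$

$$Y_i+e^{\beta t}|m_i(t)|_\circ\le|x_i(0)|_\circ+e^{\beta\Delta t}J_i,\tag{10}$$

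$$\sum_iJ_i\le L_f\Delta t\,e^{\beta\Delta t}\sum_iJ_i+\sum_iD_i+I.\tag{11}$$

*Proof.* Fix $s$. By (3), the values that agent $i$ successively stores for time $s$ run through the sequence $p_j^0(s),p_j^1(s),\dots$ with nondecreasing indices. For $s<t$, appending $p_j^a(s)$ preserves this order. By the triangle inequality, the variation along these indices is at most the variation of the full sequence. Apply this after multiplication by $E_{ij}$, sum over $j$ and integrate against $e^{\beta s}$. This gives the first part of (9).

By dynamic programming and uniqueness, the tail of $p_i^{q-1}$ from $t_i^q$ solves (5) for the state $x_i^{q-1}(t_i^q)$ and the tail of $r_i^{q-1}$. Apply (8) to this tail and $p_i^q$, multiply by $e^{\beta t_i^q}$ and sum over $q$. This gives the second part of (9).

Each update resets $m_i$ to zero, and updates are at most $\Delta t$ apart. Integrating $\dot m_i$ between updates gives (10), as well as $\|m_i\|_{[0,t]}\le\Delta t\,e^{\beta\Delta t}J_i$. Finally,

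$$\dot m_i=f_i(x,u)-f_i(x^a,u)+\Big(\sum_jA_{ij}x_j^a-w_i^a\Big)+d_i.$$

The bracket is the second component of the vector in $D_i$, which proves (11). ∎

These inequalities form a loop whose gain is determined by $C$ and the sampling bound.

**Theorem 1.** *Let Assumptions 1–3 hold and let*

$$C+L_f\Delta t<1.\tag{12}$$

*Choose $\beta\in(0,\kappa)$ such that $\mu:=e^{-\beta\Delta t}-C_\beta-L_f\Delta t>0$. Then, for every horizon $T\ge\Delta t$ and every execution,*

$$\|x(t)\|_1\le\frac K\mu\Big(e^{-\beta t}\|x(0)\|_1+\int_0^te^{-\beta(t-s)}\|d(s)\|_1\,ds\Big),\tag{13}$$

*provided that $\frac K\mu\big(\|x(0)\|_1+\beta^{-1}\sup_s\|d(s)\|_1\big)<\rho$. For $\rho=\infty$, the result is global.*

*Proof.* Suppose first that Lemma 3 applies. Put $Z_i=|x_i(0)|_\circ+R_i+e^{\beta\Delta t}J_i$ and $Z=\sum_iZ_i$. By (10), $R_i+Y_i\le Z_i$, so (9) gives $\sum_i(R_i+D_i)\le C_\beta Z$. With (11),

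$$e^{-\beta\Delta t}Z\le\|x(0)\|_1+\sum_i(R_i+J_i)\le\|x(0)\|_1+I+(C_\beta+L_f\Delta t)Z.$$

Hence $Z\le(\|x(0)\|_1+I)/\mu$.

Each plan is the sum of the revisions leading to it. Apply (6) to each revision and use $e^{\beta s}e^{-\kappa|s-s'|}\le e^{\beta s'}$. For every plan in the segment and $s\ge t_i^q$, this gives

$$e^{\beta s}\max\{|p_i^q(s)|,|x_i^q(s)|_\circ\}\le K(R_i+Y_i).\tag{14}$$

Together with (10), we obtain $e^{\beta t}|x_i(t)|_\circ\le KZ_i$, and (13) follows.

By the proviso, (13) and (14) bound the state at time $t$, and all plans on $[t,\infty)$, by a fixed number smaller than $\rho$. Induction over the updates and continuity between them show that the hypotheses of Lemma 3 never fail. ∎

We now remove Assumption 1 and the special terminal cost. The result becomes local, but (2) is needed only at the equilibrium.

**Assumption 4.** For each agent, $0\in\operatorname{int}\mathbb U_i$. At the origin, $(\nabla_{x_i}f_i,\nabla_{u_i}f_i)$ is stabilizable and the Hessian of $l_i$ in $(x_i,u_i)$ is positive definite. The terminal cost is $C^2$ with $\nabla L_i(0)=0$ and $S_i=\nabla^2L_i(0)\succeq0$.

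For small data, the implicit function theorem in $L^\infty$ gives a unique small solution of the optimality system of (1), with $C^1$ dependence on the data. The agents are understood to use this local minimizer. The derivative $\Lambda_i^T$ of $\Phi_i^T$ at zero is the SBDP map of the linear-quadratic (LQ) approximation. This approximation satisfies Assumptions 1 and 2 with $\rho=\infty$, and its solution map for (5) is denoted by $\Lambda_i^\infty$.

**Assumption 5.** There are $C<1$ and an unbounded set $\mathbb T$ of horizons such that, for each $T\in\mathbb T$, (2) holds with $\xi=0$, $\hat p'=0$ and all sufficiently small continuous $\hat p$.

**Lemma 4.** *Under Assumption 4, there are $c_1,\kappa>0$ such that, for all large $T$ and all bounded $\hat p$ supported in $[0,T]$,*

$$|\Lambda_i^T(\hat p;\xi)(\tau)-\Lambda_i^\infty(\hat p;\xi)(\tau)|\le c_1e^{-\kappa(T-\tau)}|\Lambda_i^\infty(\hat p;\xi)(T)|,\qquad\tau\in[0,T].\tag{15}$$

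*If Assumption 5 also holds, then $\Lambda_i^\infty$ and $\Lambda_i^T$, $T\in\mathbb T$, satisfy (2).*

*Proof.* Drop the index $i$. The difference solves the homogeneous differential equations (7) with $\delta x(0)=0$. With $\Gamma_\tau=\int_0^\tau e^{Fs}Ge^{F^\top s}ds$, it is

$$\delta v(\tau)=e^{F^\top(T-\tau)}v_T,\qquad\delta x(\tau)=-\Gamma_\tau\delta v(\tau).$$

The terminal conditions give $(\mathrm{Id}+(S-P)\Gamma_T)v_T=(S-P)x^\infty(T)$. For (15), it thus suffices to show that $\mathrm{Id}+(S-P)\Gamma_\infty$ is invertible.

A vector $v_0$ in its kernel defines a decaying homogeneous solution $v=e^{-F^\top\tau}v_0$, $x=-\Gamma_\infty v$ on $(-\infty,0]$ with $\lambda(0)=Sx(0)$. Along it, $\frac d{d\tau}\lambda^\top x=-2\ell(x,u)$, where $\ell$ is the quadratic stage cost. Therefore

$$0\le x(0)^\top Sx(0)=-2\int_{-\infty}^0\ell\,d\tau,$$

which forces $x=0$ and $v_0=(S-P)x(0)=0$.

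Scaling $\hat p$ to zero in Assumption 5 gives (2) for $\Lambda^T$ and continuous data. Since $\Lambda^T$ is an integral operator, dominated convergence extends this to bounded measurable data. Letting $T\to\infty$ in $\mathbb T$ and using (15) gives (2) for $\Lambda^\infty$. ∎

The next theorem compares the actual plans with LQ plans computed along the same closed-loop trajectory.

**Theorem 2.** *Let Assumptions 4 and 5 and condition (12) hold, with $L_f$ the norm of $\nabla_xf(0,0)$ induced by $\|\cdot\|_1$, and let $d=0$. For every sufficiently large $T\in\mathbb T$, there are $c,\gamma,r_0>0$ such that every execution with $\|x(0)\|_1<r_0$ satisfies*

$$\|x(t)\|_1\le ce^{-\gamma t}\|x(0)\|_1,\qquad t\ge0.$$

*Proof.* By Lemma 4, Theorem 1 applies to the LQ approximation with terminal weights $P_i$. Fix its constants $K,\beta,\mu$. Given $T$, choose $0<\gamma\le\beta/2$ with $e^{\gamma T}\le2$ and $Ce^{\gamma T}\le(1+C)/2$. Given $\epsilon>0$, choose a neighborhood of zero in which the linearization remainders of $f$, of $\Phi_i^T$ and of the optimal inputs are at most $\epsilon$ times the size of their arguments.

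Consider a segment of the execution up to time $t$ whose data stay in this neighborhood, and let $X=\sup_{s\le t}e^{\gamma s}\|x(s)\|_1$. The constants $c_2,c_3,c_4$ below do not depend on $T$ or on the execution.

Define auxiliary plans $\tilde p_i^q$ by running the same execution with $\Lambda_i^\infty$, using the actual measured states and the stored auxiliary plans. We claim that

$$|\tilde p_i^q(s)|\le c_2Xe^{-\gamma t_i^q-\beta(s-t_i^q)},\qquad c_2=\frac K{1-C_\beta}.\tag{16}$$

If (16) holds for the earlier plans, then their stored values obey the bound for update $q$, because $\gamma\le\beta$. By linearity, (6) and Lemma 2(i), the new plan satisfies (16) with constant $K+C_\beta c_2=c_2$.

Let $\mathcal E$ be the maximum over the segment of $e^{\gamma t_i^q}\sup_{[t_i^q,t_i^q+T]}|p_i^q-\tilde p_i^q|$. Each difference consists of three terms: $\Lambda_i^T$ applied to the stored differences, the terminal correction (15) of the auxiliary plan, and the nonlinear remainder. A nonzero stored plan is at most $T$ old, so

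$$\mathcal E\le Ce^{\gamma T}\mathcal E+c_1c_2e^{-\beta T}X+\epsilon\big((1+c_2)X+2\mathcal E\big).\tag{17}$$

For $\epsilon\le(1-C)/8$, this gives $\mathcal E\le c_3(e^{-\beta T}+\epsilon)X$.

The LQ input is a fixed linear function of state and adjoint. The actual trajectory therefore satisfies

$$\dot x=\nabla_xf(0,0)x+\nabla_uf(0,0)\tilde u+\tilde d,\qquad e^{\gamma s}\|\tilde d(s)\|_1\le c_4(e^{-\beta T}+\epsilon)X,$$

where $\tilde u$ is the input of the latest auxiliary plans. This is exactly the LQ closed loop with disturbance $\tilde d$. Hence (13) yields

$$X\le\frac K\mu\|x(0)\|_1+\frac{2Kc_4}{\mu\beta}(e^{-\beta T}+\epsilon)X.$$

For large $T$ and small $\epsilon$, the last coefficient is at most $1/2$. Then $X$ and all plans are bounded by a fixed multiple of $\|x(0)\|_1$. For small $r_0$, induction and continuity show that the data never leave the chosen neighborhood. ∎

The execution in which no message arrives is decentralized MPC. The corresponding obstruction to uniform contraction can be stated without reference to sampling.

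**Corollary 1.** *Under Assumptions 4 and 5, the decentralized LQR closed-loop matrix $A_{\rm dec}=\operatorname{diag}(F_i)+[A_{ij}]$ is Hurwitz.*

*Proof.* Suppose $A_{\rm dec}^\top\zeta=\chi\zeta$ with $\zeta\ne0$ and $\operatorname{Re}\chi\ge0$. Multiply $\zeta$ by a complex number of modulus one so that $N=\max_j|(0,\operatorname{Re}\zeta_j)|>0$ is maximal. The data $\hat p_j(\tau)=(0,\operatorname{Re}(e^{-\chi\tau}\zeta_j))$ then have norm $N$. Truncate them at a time tending to infinity. By (7) with $\xi=0$,

$$\lambda_i(0)\to\operatorname{Re}\Big((\chi\,\mathrm{Id}-F_i^\top)^{-1}\sum_jA_{ji}^\top\zeta_j\Big)=\operatorname{Re}\zeta_i.$$

Lemma 4 now gives $N\le CN$, a contradiction. ∎

Suppose that the linearized plant has an unstable decentralized fixed mode, that is, an unstable eigenvalue that no block-diagonal feedback can move (Wang and Davison, 1973). For all costs satisfying Assumption 4 and all block norms, the best constant in (2) then satisfies $\liminf_{T\to\infty}C(T)\ge1$.

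## 5. Analytical validation

The benchmark of Pierer von Esch et al. (2026) is

$$\dot x_i=u_i+\sum_{j\in\mathcal N_i}\sin x_j,\qquad l_i=x_i^2+0.1u_i^2,\qquad|u_i|\le2,$$

with three agents, $L_i=0$, $T=3$ and $\Delta t=0.1$. Their certificate requires an iteration count above $6.01$ times the sum of their two asynchronism bounds. We consider any graph of maximum degree two.

Let $\kappa=\sqrt{10}$ and multiply the cost by $\kappa/2$, which leaves the inputs unchanged. In the LQ approximation, $u=-\kappa\lambda$. The variables $\sigma=x+\lambda$ and $v=\lambda-x$ satisfy

$$\dot\sigma=-\kappa\sigma+(w-\eta),\qquad-\dot v=-\kappa v+(w+\eta),\qquad\sigma(0)=2\xi+v(0),\tag{18}$$

where $w-\eta=-\sum_{j\in\mathcal N_i}\hat v_j$ and $w+\eta=\sum_{j\in\mathcal N_i}\hat\sigma_j$. The terminal condition is $v(T)=-\sigma(T)$, or $v(\infty)=0$ for (5). We use $|p|=\max(|\sigma|,|v|)=|x|+|\lambda|$, so that $|r|_*=\max(|\eta|,|w|)$.

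For $\xi=0$, $\|\hat p\|_{b,\infty}\le1$ and $C=2/\kappa\approx0.632$, integration gives

$$|\sigma(\tau)|-C\le e^{-\kappa\tau}(|v(0)|-C),\qquad|v(\tau)|-C\le e^{-\kappa(T-\tau)}(|\sigma(T)|-C).$$

Combining these at the endpoints gives $|v(0)|,|\sigma(T)|\le C$. Hence $\Lambda_i^T$ satisfies (2) for every $T$.

**i) The benchmark is locally exponentially stable for every execution.** We evaluate the proofs of Section 4 at $T=3$ and $\Delta t=0.1$.

Integrating (18) on the half-line shows that one neighbor contributes at most $1/(\kappa-\beta)$ in Lemma 2(i), and that (6) holds for the state with $K=1$. Using a single test function in Lemma 2(ii) gives $W_{ji}\le Z_i/(\kappa-\beta)$. The proofs of (11) and Theorem 1 can therefore be read agent by agent:

$$e^{-\beta\Delta t}Z_i\le|x_i(0)|+\|d_i\|_{[0,t]}+\Big(\frac2{\kappa-\beta}+2\Delta t\Big)\max_jZ_j.$$

Thus (13) holds in the maximum norm with $K=1$, $\beta=1/4$ and $\mu>0.088$. Define $X$ with this norm.

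Next, put $n=(\kappa-\sqrt6)/2=2/(\kappa+\sqrt6)$ and $\Sigma=2/(1-n)<3.11$. In prediction time $\tau$, (16) improves to

$$|\tilde\sigma|\le\Sigma Xe^{-\gamma t_i^q-\sqrt6\tau},\qquad|\tilde v|\le n\Sigma Xe^{-\gamma t_i^q-\sqrt6\tau}.$$

Indeed, if the stored plans obey these bounds, backward integration of (18) gives the second. Forward integration gives the first, because $2+n\Sigma=\Sigma$ and $\kappa-2n=\sqrt6$.

The terminal correction is $\delta v=v_Te^{-\kappa(T-\tau)}$, $\delta\sigma=v_Te^{-\kappa(T+\tau)}$, with $(1+e^{-2\kappa T})v_T=-\tilde\sigma(T)$. Hence $c_1=1$. As $\gamma,\epsilon\to0$, the coefficient of $X$ in the final step of Theorem 2 becomes

$$\frac1{\mu\beta}\cdot\kappa\cdot\frac{\Sigma e^{-3\sqrt6}}{1-C}<0.8.$$

This proves the claim. One local update per sampling period suffices, whichever messages arrive.

**ii) The shift cannot be omitted.** Take the benchmark on the triangle, with one update per agent and sampling instant. Deliver only the plans of steps $19,39,59,\dots$, and use each for the following twenty steps *without* shifting it. We show that the linearized loop is unbounded from $x_1(0)=x_2(0)=x_3(0)=\xi_0\ne0$.

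All agents have a common state $\xi_k$ at step $k$. A plan has the form $p_0\xi_k+\Lambda\hat p$ with $\|\Lambda\|\le C$. The next state is $\xi_{k+1}=\alpha_0\xi_k+b(\hat p)$ for a bounded linear functional $b$.

For $z\in[-1,0]$, the trajectory $p_z=(\mathrm{Id}-z\Lambda)^{-1}p_0$ solves

$$\dot x=2zx-\kappa\lambda,\qquad-\dot\lambda=\kappa x+2z\lambda,\qquad x(0)=1,\quad\lambda(3)=0.$$

With $\omega=\sqrt{10+4z^2}$, it follows that

$$\alpha(z):=\alpha_0+b(zp_z)=e^{0.2}-\int_0^{0.1}e^{2(0.1-\tau)}\frac{10\sinh(\omega(3-\tau))}{\omega\cosh3\omega-2z\sinh3\omega}\,d\tau.$$

To four decimals, $\alpha_0=0.9197$ and $\alpha(-1)=1.0596$.

Let $y_k=\xi_{20k+19}$, let $b_k$ be the value of $b$ during the $k$-th block of twenty steps, and put $c=(1-\alpha_0^{19})/(1-\alpha_0)$. Then

$$y_k=\alpha_0^{19}\xi_{20k}+cb_k,\qquad\xi_{20k+20}=\alpha_0y_k+b_k.$$

Suppose the state is bounded, so that $\mathcal Y(z)=\sum_ky_kz^k$ converges for $|z|<1$. The delivered plans have generating function $p_z\mathcal Y(z)$, whence $\sum_kb_kz^k=(\alpha(z)-\alpha_0)\mathcal Y(z)$. The recursions give

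$$\mathcal Y(z)\big[1-\alpha_0^{19}z\alpha(z)-c(\alpha(z)-\alpha_0)\big]=\alpha_0^{19}\xi_0.$$

The bracket equals $1$ at $z=0$ and is less than $-0.16$ at $z=-1$. It therefore vanishes in $(-1,0)$, a contradiction.

The nonlinear loop is then not exponentially stable either, since a bound $\|x(t)\|_1\le c'\|x(0)\|_1$ would pass to the linearization. By i), the same loop is stable if these messages are shifted or discarded.

**iii) The threshold is sharp.** On the triangle, replace $\sin x_j$ by $ax_j$ with $a>0$, remove the input bounds and take $L_i=x_i^2/2$ in the scaled cost. Assumptions 1–3 hold globally with $L_f=2a$ and $C=L_f/\kappa$. Without messages, periodic sampling multiplies the common state in each step by

$$\frac{L_fe^{L_f\Delta t}+\kappa e^{-\kappa\Delta t}}{L_f+\kappa}.$$

For $C\ge1$, this exceeds one for every $\Delta t>0$ by Jensen's inequality. It equals one on a curve $C+\tfrac12L_f\Delta t=1+O(\Delta t^2)$. The bound $1$ in (12) is therefore optimal, and the sampling term is optimal up to a factor of two.

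**iv) Fast asymptotic convergence cannot replace (2).** For $\epsilon>0$, consider two agents with

$$\dot y_i=y_i+u_i+\epsilon h_j,\qquad\dot h_i=-\epsilon h_i+u_i,\qquad l_i=u_i^2/2,\qquad L_i=y_i^2,\qquad j\ne i.$$

Here $L_i$ is the local cost-to-go, and (7) holds with $P_i=\operatorname{diag}(2,0)$.

The linear SBDP operator is compact. For an eigenvalue $\chi\ne0$, choose a symmetric or antisymmetric eigenfunction. It solves the homogeneous optimality system of one agent with $\dot y=y+u+\vartheta h$, where $\vartheta=\pm\epsilon/\chi$. The impulse response from $u$ to $y$ is

$$g(t)=e^t+\vartheta\psi(t),\qquad\psi(t)=\frac{e^t-e^{-\epsilon t}}{1+\epsilon}\in[0,e^t].$$

The adjoint equation gives $u(\tau)=-2g(T-\tau)y(T)$, so a nonzero solution requires $1+2\int_0^Tg^2dt=0$. This real quadratic in $\vartheta$ has no real root. Its roots are conjugate, and

$$|\vartheta|^2=\frac{1+2\int_0^Te^{2t}dt}{2\int_0^T\psi^2dt}>1.$$

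The spectral radius of SBDP is thus below $\epsilon$ for every horizon.

Without messages, however, the antisymmetric mode has the sampled transition matrix

$$\mathrm{Id}+\Delta t\begin{pmatrix}-1&-\epsilon\\-2&-\epsilon\end{pmatrix}+O(\Delta t^2).$$

The displayed $2\times2$ matrix has determinant $-\epsilon<0$ and hence a positive eigenvalue. The loop is unstable for all small $\Delta t$.

## 6. Conclusions

A horizon-uniform contraction constant of SBDP certifies stability of the feedback loop. With shifted plans and $C+L_f\Delta t<1$, no iteration threshold, delay bound or nominal Lyapunov function is needed. In this regime, iterations and messages affect performance, while stability holds for all of them.

The hypothesis is stronger than contraction on a single short horizon, and Corollary 1 shows that it excludes plants that need communication. For nonlinear couplings the result is local. Regional estimates for such couplings, and performance bounds in terms of the delivered messages, are left for future work.

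## References

Belgioioso, G., Liao-McPherson, D., Hudoba de Badyn, M., Pelzmann, N., Lygeros, J., Dörfler, F., 2022. Stability and robustness of distributed suboptimal model predictive control. arXiv:2211.07341.

Chen, Y., Bullo, F., Dall'Anese, E., 2025. Sampled-data systems: Stability, contractivity and single-iteration suboptimal MPC. arXiv:2505.18336.

Dunbar, W.B., 2007. Distributed receding horizon control of dynamically coupled nonlinear systems. IEEE Trans. Autom. Control 52.

Grüne, L., Schaller, M., Schiela, A., 2020. Exponential sensitivity and turnpike analysis for linear quadratic optimal control of general evolution equations. J. Differential Equations 268.

Hong, D., Mathieu, F., Burnside, G., 2013. Convergence of the D-iteration algorithm: Convergence rate and asynchronous distributed scheme. arXiv:1301.3007.

Noroozi, N., Sharifi, M., 2026. Distributed model predictive control via finite-step control Lyapunov functions. arXiv:2608.22382.

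Pierer von Esch, M., Völz, A., Graichen, K., 2024. Sensitivity-based distributed model predictive control for nonlinear systems under inexact optimization. arXiv:2406.03134.

Pierer von Esch, M., Völz, A., Graichen, K., 2026. Asynchronous sensitivity-based distributed NMPC. arXiv:2607.03412.

Šiljak, D.D., 1991. Decentralized Control of Complex Systems. Academic Press.

Stewart, B.T., Venkat, A.N., Rawlings, J.B., Wright, S.J., Pannocchia, G., 2010. Cooperative distributed model predictive control. Systems & Control Letters 59.

Stomberg, G., Engelmann, A., Diehl, M., Faulwasser, T., 2025. Decentralized real-time iterations for distributed NMPC. IEEE Trans. Autom. Control; arXiv:2401.14898.

Venkat, A.N., Rawlings, J.B., Wright, S.J., 2005. Stability and optimality of distributed model predictive control. Proc. IEEE Conference on Decision and Control.

Wang, S.-H., Davison, E.J., 1973. On the stabilization of decentralized control systems. IEEE Trans. Autom. Control 18.
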